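# A Sharp Moment Threshold for Reconstructing a Random Initial Drift with the Temporal-Average Sinkhorn Loss under Known Additive Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Xia and Shen learn a stochastic differential equation with random coefficients by matching the law of its solution at each time, and they assess the result by the law of the learned drift. We ask how much of the second law is fixed by the first. We consider bounded smooth random drifts and a known constant noise matrix. Each realization of the drift generates $r$ trajectories, whose starting points range over an open set. We prove that, as the neighborhood radius tends to zero, the population loss controls all moments of order at most $r(r+2)$ of the drift at time zero, with a Hölder estimate. For unit noise and drifts that may depend on time, no other expectation of a continuous function of the drift at a given initial point is determined, even by complete trajectories. The usual design $r=1$ therefore gives exactly three moments. For autonomous drifts and unit noise in dimension at least two, the fourth moment is still undetermined when $r=1$, and for every $r$ the moment of order $(r+1)^2$ admits no Hölder estimate.

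**Highlights**

- For bounded smooth drifts and known additive noise, $r$ trajectories per realization determine $r(r+2)$ moments of the initial drift.
- For time-dependent drifts and unit noise, explicit finite mixtures show that this count is exact.
- The threshold $(r+1)^2$ is the size of the smallest Young diagram with more than $r$ diagonal cells.

## 1. Introduction

Many stochastic systems carry two kinds of uncertainty: noise that acts along each trajectory, and coefficients that change from one realization to the next. Xia and Shen [1] learn such systems by representing the drift and diffusion as stochastic neural networks whose weights are frozen along a trajectory. Their loss is the time average of the Sinkhorn divergence between the observed and simulated states, conditioned on a neighborhood of the initial state. In their FitzHugh–Nagumo experiment, they then report the Wasserstein error in the law of the drift. The drift is never observed, however. If the loss vanishes, what has been learned about its law? And how much more is learned by running each realization $r$ times?

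The existing theory of this loss goes in the opposite direction. Xia et al. [2] bound its Wasserstein version by the distance between parameter laws, so a small loss is necessary for reconstruction. Identifiability from time marginals has been studied for deterministic drifts [3, 4]. Estimation of random effects has been studied when the drift has a known form [5].

The closest work we know is by Cârstea [6]. He extracts pointwise moments of a random Schrödinger potential from the symbol of the averaged Green's operator, and recovers the whole law in two-valued and certain finite-dimensional models. Our first step also reads moments from a symbol. Repeated observations have been analyzed for other mixtures. For a population of coins, $r$ tosses per coin determine $r$ moments of the bias and give Wasserstein resolution of order $1/r$ [7]. A general $k$-component mixture needs $2k$ observations per group to be distinguished from all other finite mixtures [8]. We know of no result that says exactly which statistics of an unstructured random drift are determined.

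We find that the number of moments grows quadratically in $r$. Over short times, a trajectory reveals a ratio $h(y)/h(u)$, where $\log h$ is a line integral of the drift. The Taylor coefficients of this ratio span the Schur functions of hook shape. By Giambelli's formula, products of $r$ such coefficients give every Schur function whose diagram has at most $r$ diagonal cells. The $k$th power of the drift involves all diagrams of size $k$, so the first obstruction is the square of side $r+1$. This algebra is classical [9, 10], and it also governs averaged ratios of characteristic polynomials [11]. Our contribution is to connect it with random diffusions and to realize the obstruction by actual equations.

The main results are as follows.

- For bounded smooth drifts and any known constant noise matrix, the loss and the neighborhood radius together control the moments of order below $(r+1)^2$ of the drift at time zero (Theorem 2.1).
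- For unit noise and time-dependent drifts, we construct pairs with identical path laws whose drifts at a given initial point have disjoint supports (Theorem 2.2). This yields the complete list of determined expectations, and a worst-case Wasserstein error of exact order $r^{-2}$ for a normalized component of the drift (Corollary 2.3).
- For unit noise and autonomous drifts in dimension at least two, the threshold is exact for $r=1$, and it is the threshold for Hölder stability for every $r$ (Theorem 2.4).

Section 2 states the results, Section 3 gives examples that can be checked by hand, and Section 4 lists what remains open. The proofs are in the appendices. Table 1 collects the notation.

**Table 1.** Notation.

| Symbol | Meaning |
|---|---|
| $a,\hat a$ | True and reconstructed random drifts |
| $b$, $\Sigma=bb^\top$ | Noise matrix and its covariance |
| $r$ | Number of trajectories per realization |
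| $N=(r+1)^2$ | Moment threshold |
| $\mathbf x=(x_1,\dots,x_r)$ | Starting points |
| $\mathbb P^a_{\mathbf x}$, $\mu_{\mathbf x}(t)$ | Joint law of the $r$ paths, and its marginal at time $t$ |
| $\varepsilon$, $\delta$ | Regularization parameter and neighborhood radius |
| $\mathcal L_{\varepsilon,\delta}$ | Temporal-average local Sinkhorn loss |

## 2. The moments of a random drift determined by the temporal-average local Sinkhorn loss

Consider $r$ trajectories in $\mathbb R^n$,

$$
dX^i_t=a(X^i_t,t,\omega)\,dt+b\,dB^i_t,\qquad X^i_0=x_i,\qquad 0\le t\le T,\quad i=1,\dots,r. \tag{2.1}
$$

They share the realization $\omega$. The Brownian motions $B^i$ are independent of each other and of $\omega$. The law $\mathbb P^a_{\mathbf x}$ of $\mathbf X=(X^1,\dots,X^r)$ includes the average over $\omega$. Hats denote the same objects for a second drift $\hat a$. As with the networks in [1], drifts may depend on time. We usually omit $\omega$.

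**Assumption 2.1.**

1. The matrix $b$ is constant, nonrandom and the same in both models. It may be degenerate.
2. Both drifts belong to $\mathcal A_K$ for some sequence $K=(K_0,K_1,\dots)$. This means that they are jointly measurable and smooth on $\mathbb R^n\times[0,T]$, with all derivatives of order $j$ bounded by $K_j$ for every $\omega$.
3. The starting points are independent of the noise and of $\omega$, and have law $\nu^{\otimes r}$. Here $\nu$ is a probability measure on a bounded open set $\mathcal D$, with density bounded below by a positive constant.

For $\varepsilon>0$, let

$$
\mathrm{OT}_\varepsilon(\mu,\hat\mu)=\min_{\pi\in\Pi(\mu,\hat\mu)}\int|x-y|^2\,d\pi+\varepsilon\,\mathrm{KL}(\pi\,\|\,\mu\otimes\hat\mu),
$$

$$
S_\varepsilon(\mu,\hat\mu)=\mathrm{OT}_\varepsilon(\mu,\hat\mu)-\tfrac12\mathrm{OT}_\varepsilon(\mu,\mu)-\tfrac12\mathrm{OT}_\varepsilon(\hat\mu,\hat\mu).
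$$

For $\delta>0$, let $\mu_{\mathbf x,\delta}(t)$ be the normalized $\nu^{\otimes r}$-average of $\mu_{\mathbf x'}(t)$ over $|\mathbf x'-\mathbf x|<\delta$. Put $\mu_{\mathbf x,0}(t)=\mu_{\mathbf x}(t)$. The loss is

$$
\mathcal L_{\varepsilon,\delta}(a,\hat a)=\frac1T\int_0^T\!\!\int_{\mathcal D^r}S_\varepsilon\big(\mu_{\mathbf x,\delta}(t),\hat\mu_{\mathbf x,\delta}(t)\big)\,\nu^{\otimes r}(d\mathbf x)\,dt. \tag{2.2}
$$

For $r=1$ this is the population, continuous-time form of the loss in [1, Example 3]. Throughout, we fix $x_0\in\mathcal D$ and write $N=(r+1)^2$.

**Theorem 2.1 (Moments below the threshold).** Under Assumption 2.1, let $g$ be a polynomial on $\mathbb R^n$ of degree less than $N$, and let $0<\gamma<1$. There is a constant $C$ such that, for all $a,\hat a\in\mathcal A_K$ and all $\delta\ge0$,

$$
\big|\mathbb E\,g(a(x_0,0))-\mathbb E\,g(\hat a(x_0,0))\big|\le C\Big(\mathcal L_{\varepsilon,\delta}(a,\hat a)^{1/2}+\delta\Big)^{\gamma}. \tag{2.3}
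$$

The proof is in Appendix A. The regularization $\varepsilon$ affects the constant but produces no bias term. For autonomous drifts, (2.3) concerns the drift itself at each point of $\mathcal D$.

The next theorem shows that no choice of loss improves the threshold. It is stated for $b=I$, to which any invertible $\Sigma$ reduces by a linear change of variables.

**Theorem 2.2 (Indistinguishable drifts).** Let $b=I$, and let $c,v\in\mathbb R^n$ with $v\ne0$. There are time-dependent drifts $a^+$ and $a^-$ in some $\mathcal A_K$, each with finitely many realizations, such that:

1. $\mathbb P^{a^+}_{\mathbf x}=\mathbb P^{a^-}_{\mathbf x}$ for every $\mathbf x\in\mathbb R^{nr}$. In particular, $\mathcal L_{\varepsilon,\delta}(a^+,a^-)=0$ for all $\varepsilon$ and $\delta$.
2. $a^\pm(x_0,0)$ has the law of $c+Jv$, where $J$ is $\mathrm{Binomial}(N,\frac12)$ conditioned to be even for $a^+$ and odd for $a^-$.

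Call a continuous function $g:\mathbb R^n\to\mathbb R$ *determined* in a class of drifts if, within that class, $\mathcal L_{\varepsilon,0}(a,\hat a)=0$ implies $\mathbb E\,g(a(x_0,0))=\mathbb E\,g(\hat a(x_0,0))$.

**Corollary 2.3.** Let $b=I$, and consider all drifts satisfying Assumption 2.1, with $K$ arbitrary.

1. A continuous function is determined if and only if it is a polynomial of degree at most $r(r+2)$.
2. Fix a unit vector $\eta$. Consider the pairs with $\mathcal L_{\varepsilon,0}=0$ for which $\eta\cdot a(x_0,0)$ and $\eta\cdot\hat a(x_0,0)$ take values in $[-1,1]$. The supremum of the $W_1$ distance between these two laws lies between $2/(r+1)^2$ and $\pi/(r+1)^2$.
3. Suppose $a(x_0,0)$ takes at most $k$ values. If $2k<N$, then $\mathcal L_{\varepsilon,0}=0$ forces $\hat a(x_0,0)$ to have the same law. If $2k\ge N$, this can fail.

All three statements remain true if zero loss is replaced by equality of the path laws for all $\mathbf x\in\mathcal D^r$.

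Theorem 2.2 and Corollary 2.3 are proved in Appendix B. For these expectations, discarding the temporal coupling of the data costs nothing. The limitation comes from the number of trajectories per realization.

The drifts in Theorem 2.2 depend on time, whereas the true system in [1] is autonomous. The threshold persists in that smaller class in the following sense.

**Theorem 2.4 (Autonomous drifts).** Let $b=I$ and $n\ge2$, and write $a_1$ for the first component of $a$.

1. Let $r=1$. There are autonomous drifts in some $\mathcal A_K$ with the same path law from every starting point and different values of $\mathbb E\,a_1(x_0)^4$. If $n\ge3$, a continuous function is determined among autonomous drifts if and only if it is a polynomial of degree at most three.
2. Let $r\ge1$. There is a sequence $K$ with the following property. For every integer $M>N$, there are $c_M,C_M>0$ and, for all small $\rho>0$, autonomous drifts $a^\pm\in\mathcal A_K$ with

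$$
\mathbb E\,a^+_1(x_0)^N-\mathbb E\,a^-_1(x_0)^N=c_M\rho^N,\qquad 
\sup_{\mathbf x\in\mathcal D^r}\big\|\mathbb P^{a^+}_{\mathbf x}-\mathbb P^{a^-}_{\mathbf x}\big\|_{\mathrm{TV}}\le C_M\rho^M .
$$

Consequently, for $g(y)=y_1^N$, the estimate (2.3) fails among autonomous drifts in this $\mathcal A_K$ for every $\gamma>0$.

The proof is in Appendix C.

The experiment in [1] has a cubic drift, random noise amplitudes and a finite time grid, so Theorem 2.1 does not apply to it literally. The counterexamples remain valid in any larger model class and for any observation grid.

## 3. Examples

**Example 1 (Why three moments).** Take $n=r=b=1$. Write $a$ for $a(\cdot,0)$, and let $h'/h=a$. Equation (A.2) below shows that the data determine the functions $u_k=\mathbb E[h^{(k)}/h]$ on $\mathcal D$. Expanding them gives

$$
\mathbb Ea=u_1,\qquad \mathbb Ea^2=u_2-u_1',\qquad \mathbb Ea^3=u_3-\tfrac32u_2'+\tfrac12u_1''.
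$$

At the next order,

$$
u_4=\mathbb Ea^4-\mathbb E(a')^2+2(\mathbb Ea^3)'+2(\mathbb Ea^2)''+(\mathbb Ea)''' .
$$

So $u_4$ supplies only the combination $\mathbb Ea^4-\mathbb E(a')^2$.

**Example 2 (Nine drifts).** Again take $n=r=b=1$. For $p\in\{1,2,3\}$ and $q\in\{4,5,6\}$, put

$$
a_{pq}=\partial_x\log\Big[(7-p)(7-q)e^{-7x-49t/2}+p(7-q)+q(7-p)+pq\,e^{7x-49t/2}\Big],
$$

and assign the following weights.

| | $q=4$ | $q=5$ | $q=6$ |
|---|---|---|---|
| $p=1$ | $3$ | $-8$ | $5$ |
| $p=2$ | $-4$ | $12$ | $-8$ |
| $p=3$ | $1$ | $-4$ | $3$ |

The positive entries divided by $24$ define $a^+$, and the negative entries divided by $-24$ define $a^-$. This is the construction of Theorem 2.2, so the two models have the same path law from every starting point.

Here $a_{pq}(0,0)=p+q-7$. Thus $a^-(0,0)=\pm1$ with equal probabilities, while $a^+(0,0)$ equals $-2,0,2$ with probabilities $\frac18,\frac34,\frac18$. The first three moments agree, and the fourth moments are $1$ and $4$. The values of $\mathbb E(\partial_xa)^2$ at $(0,0)$ also differ by $3$, as Example 1 requires.

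**Example 3 (Noiseless variables).** If $\Sigma\eta=0$, the function $h$ in (A.3) is $\exp(s\,\eta\cdot a(x_0,0))$. Then $r=1$ already determines every moment of $\eta\cdot a(x_0,0)$, and hence its law. In a FitzHugh–Nagumo-type system satisfying Assumption 2.1, the initial drift of each noiseless recovery variable is therefore determined in law. For the noisy voltage variables, Theorem 2.1 guarantees three moments.

## 4. Summary and conclusion

Under Assumption 2.1, the temporal-average Sinkhorn loss determines $r(r+2)$ moments of the initial drift. For unit noise and time-dependent drifts, it determines no other expectation of the drift at a given initial point. One trajectory per realization gives three moments, two give eight, and three give fifteen. A good fit with $r=1$ therefore does not by itself certify the law of the drift.

Three questions remain open. First, for autonomous drifts and $r\ge2$, we proved that the moment of order $(r+1)^2$ is not Hölder stable, but not that it is undetermined. Second, we proved no sharpness statement for autonomous drifts in dimension one. Third, we do not know the threshold for the loss (2.2) when the noise matrix is itself random.

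## Appendix A. Proof of Theorem 2.1

We first show that the Sinkhorn divergence controls moments. Inequality (A.1) is due to Feydy et al. [12] on compact spaces.

**Lemma A.1.** Let $\mu,\hat\mu$ be probability measures on $\mathbb R^d$ with all moments finite, and let $\phi$ be a polynomial of degree $k$. Then

$$
\Big|\int\phi\,d\mu-\int\phi\,d\hat\mu\Big|\le C\,S_\varepsilon(\mu,\hat\mu)^{1/2},
$$

where $C$ depends only on $\phi$, $\varepsilon$ and a bound for the moments of order $2k$.

*Proof.* Put $\kappa(x,y)=e^{-|x-y|^2/\varepsilon}$. Since the cost is integrable, there is a potential $f\in L^1(\mu)$ with the following properties [13, Section 4]. For $\sigma=e^{f/\varepsilon}\mu$, the optimal self-coupling of $\mu$ is $\kappa(x,y)\sigma(dx)\sigma(dy)$, and $\mathrm{OT}_\varepsilon(\mu,\mu)=2\int f\,d\mu$. The two potentials can be taken equal because they are unique up to constants. Define $\hat f$ and $\hat\sigma$ in the same way.

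Let $G(z)=c_\varepsilon e^{-2|z|^2/\varepsilon}$, with $c_\varepsilon$ chosen so that $G(z-x)G(z-y)$ equals $\kappa(x,y)$ times the density of $\mathcal N(\frac{x+y}2,\frac\varepsilon8I)$ at $z$. Then $\Psi=G*\sigma$ and $\hat\Psi=G*\hat\sigma$ are unit vectors in $L^2(\mathbb R^d)$.

Apply the inequality $s\log s\ge su-e^u+s$, with $s$ the density of a coupling relative to $\mu\otimes\hat\mu$ and $u=(f(x)+\hat f(y)-|x-y|^2)/\varepsilon$. This gives

$$
S_\varepsilon(\mu,\hat\mu)\ge\varepsilon\Big(1-\iint\kappa\,d\sigma\,d\hat\sigma\Big)=\frac\varepsilon2\|\Psi-\hat\Psi\|_2^2. \tag{A.1}
$$

Let $Z\sim\mathcal N(0,\frac\varepsilon2I)$. Choose the polynomial $\tilde\phi$ of degree $k$ with $\mathbb E\tilde\phi(x+Z)=\phi(x)$. Then

$$
\int G(z-x)\,\tilde\phi(2z-y)\,G(z-y)\,dz=\phi(x)\kappa(x,y).
$$

Define

$$
F(z)=\int\phi(x)G(z-x)\,\sigma(dx),\qquad \hat F(z)=\int\tilde\phi(2z-y)G(z-y)\,\hat\sigma(dy).
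$$

The Cauchy–Schwarz inequality in these two integrals gives

$$
\|F\|_2^2\le\int\phi^2\,d\mu,\qquad \|\hat F\|_2^2\le\int\mathbb E\tilde\phi(x+Z)^2\,\hat\mu(dx).
$$

The same bounds hold with absolute values in the integrands, so Fubini's theorem applies. It yields

$$
\langle F,\Psi\rangle=\int\phi\,d\mu,\qquad \langle\hat F,\hat\Psi\rangle=\int\phi\,d\hat\mu,\qquad \langle F,\hat\Psi\rangle=\langle\hat F,\Psi\rangle .
$$

Hence $\int\phi\,d(\mu-\hat\mu)=\langle F+\hat F,\Psi-\hat\Psi\rangle$, and (A.1) finishes the proof. ∎

**Lemma A.2.** Let $h(s)=1+h_1s+h_2s^2+\cdots$ be a formal power series, and let $k<(r+1)^2$. Then $h_1^k$ is a finite linear combination of the coefficients of $\prod_{i=1}^rh(y_i)/h(u_i)$. The combination does not depend on $h$.

*Proof.* Regard the $h_j$ as the complete symmetric functions, which are algebraically independent. Then $1/h(u)=\sum_qe_q(-u)^q$, where the $e_q$ are the elementary symmetric functions. Up to sign, the available coefficients are therefore all products $\prod_{i=1}^rh_{p_i}e_{q_i}$. Since $h_0=e_0=1$, shorter products are included.

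We use three standard identities [9, Chapter I]:

$$
h_1^k=\sum_{|\lambda|=k}f^\lambda s_\lambda,\qquad 
s_\lambda=\det\big(s_{(p_i|q_j)}\big)_{i,j=1}^{d},\qquad 
s_{(p|q)}=\sum_{j=0}^q(-1)^jh_{p+1+j}\,e_{q-j}.
$$

Here $f^\lambda$ counts standard tableaux, and $(p_1,\dots,p_d\,|\,q_1,\dots,q_d)$ is the Frobenius notation for $\lambda$. The second identity is Giambelli's formula.

The diagram of $\lambda$ contains a $d\times d$ square. Thus $d^2\le k<(r+1)^2$, so $d\le r$. Expanding the determinants proves the claim. ∎

*Proof of Theorem 2.1.* View (2.1) as one equation in $\mathbb R^{nr}$. Its drift is $\mathbf a(\mathbf y,t)=(a(y_i,t))_{i\le r}$, and its covariance is $\mathbf\Sigma=\operatorname{diag}(\Sigma,\dots,\Sigma)$. Set

$$
\mathcal G=\partial_t+\mathbf a\cdot\nabla+\tfrac12\operatorname{tr}(\mathbf\Sigma\nabla^2),\qquad m_\alpha(\mathbf x,t)=\mathbb E\,\mathbf X_t^\alpha .
$$

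By Itô's formula, $\partial_t^jm_\alpha=\mathbb E[(\mathcal G^j\mathbf y^\alpha)(\mathbf X_t,t)]$. Because the noise is additive, the $\mathbf x$-derivatives of $\mathbf X_t$ solve linear ordinary differential equations and are bounded in terms of $K$ and $T$. Hence $m_\alpha$ is smooth, and each of its derivatives is bounded on bounded sets, uniformly over $\mathcal A_K$.

**Step 1: a short-time identity.** For $\boldsymbol\xi\in\mathbb R^{nr}$, define the polynomials

$$
H_k(\mathbf y,t)=\partial_\lambda^k\Big|_{\lambda=0}\exp\Big(\lambda\,\boldsymbol\xi\cdot(\mathbf y-\mathbf x)-\tfrac12\lambda^2t\,\boldsymbol\xi\cdot\mathbf\Sigma\boldsymbol\xi\Big).
$$

They satisfy $\nabla H_k=k\boldsymbol\xi H_{k-1}$ and $\partial_tH_k+\frac12\operatorname{tr}(\mathbf\Sigma\nabla^2H_k)=0$. Therefore, for smooth $f$,

$$
\mathcal G(fH_k)=(\mathcal Gf)H_k+k(\mathcal Tf)H_{k-1},\qquad \mathcal Tf=\mathbf\Sigma\boldsymbol\xi\cdot\nabla f+(\boldsymbol\xi\cdot\mathbf a)f .
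$$

Apply this rule $k$ times, starting from $f=1$. At $(\mathbf x,0)$ we have $H_0=1$ and $H_j=0$ for $j\ge1$. So the only surviving term is $k!\,\mathcal T^k1$.

The operator $\mathcal T$ is of first order, and its powers are computed along the line $\mathbf x+s\mathbf\Sigma\boldsymbol\xi$. We obtain

$$
\frac1{k!}\,\partial_t^k\Big|_{t=0}\mathbb E\,H_k(\mathbf X_t,t)
=\mathbb E\,\partial_\lambda^k\Big|_{\lambda=0}\exp\int_0^\lambda\boldsymbol\xi\cdot\mathbf a(\mathbf x+s\mathbf\Sigma\boldsymbol\xi,0)\,ds. \tag{A.2}
$$

The left side is a finite combination of time derivatives of the $m_\alpha$ at $(\mathbf x,0)$, with coefficients that are polynomials in $\mathbf x$ and $\boldsymbol\xi$.

**Step 2: recovering the moments.** Fix $\eta\in\mathbb R^n$ and put

$$
h(s)=\exp\int_0^s\eta\cdot a(x_0+s'\Sigma\eta,0)\,ds'. \tag{A.3}
$$

Choose $x_i=x_0+u_i\Sigma\eta$ and $\xi_i=v_i\eta$. The right side of (A.2) becomes

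$$
\mathbb E\,\partial_\lambda^k\Big|_{\lambda=0}\ \prod_{i=1}^r\frac{h(u_i+\lambda v_i)}{h(u_i)} .
$$

Compare coefficients in $v$, and differentiate in $u$ at $u=0$. It follows that every Taylor coefficient at the origin of $\mathbb E\prod_ih(y_i)/h(u_i)$ is a finite combination of derivatives of the $m_\alpha$ at the point $P_0=(x_0,\dots,x_0,0)$.

Now $h'(0)=\eta\cdot a(x_0,0)$. By Lemma A.2, the same conclusion holds for $\mathbb E(\eta\cdot a(x_0,0))^k$ whenever $k<N$. Powers of linear forms span the polynomials, so it also holds for $\mathbb E\,g(a(x_0,0))$. None of the coefficients depends on $a$.

**Step 3: stability.** The $\alpha$th moment of $\mu_{\mathbf x,\delta}(t)$ differs from $m_\alpha(\mathbf x,t)$ by at most $C\delta$. Lemma A.1 and the lower bound on the density of $\nu$ give

$$
\|m_\alpha-\hat m_\alpha\|_{L^2(\mathcal D^r\times(0,T))}\le C\big(\mathcal L_{\varepsilon,\delta}^{1/2}+\delta\big).
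$$

Let $U\subset\mathcal D^r$ be a ball centered at $(x_0,\dots,x_0)$. On $U\times(0,T)$, Sobolev embedding and interpolation give

$$
\|F\|_{C^j}\le C\|F\|_{L^2}^{\gamma}\|F\|_{C^J}^{1-\gamma}
$$

when $J$ is large enough in terms of $j$, $\gamma$ and $nr$. Apply this to $F=m_\alpha-\hat m_\alpha$, whose $C^J$ norm is uniformly bounded. This controls the finitely many derivatives at $P_0$ used in Step 2, and proves (2.3). ∎

## Appendix B. Proofs of Theorem 2.2 and Corollary 2.3

We use the classical Doob transform that represents Brownian motion with a random constant drift as a Markov diffusion; see, for example, [14]. Let

$$
\psi(x,t)=\sum_kp_k\exp\big(\theta_k\cdot x-\tfrac12t|\theta_k|^2\big) \tag{B.1}
$$

be a finite sum with $p_k>0$, and let $a=\nabla\log\psi$. The derivatives of $\log\psi$ are cumulants of a law supported on the finitely many points $(\theta_k,-|\theta_k|^2/2)$. So $a$ and all its derivatives are bounded in terms of the $\theta_k$ alone.

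Since $\partial_t\psi+\frac12\Delta\psi=0$, Girsanov's theorem and Itô's formula show that the solution started at $x$ has density

$$
\psi(X_T,T)/\psi(x,0) \tag{B.2}
$$

with respect to Wiener measure started at $x$. If all the $|\theta_k|$ are equal, then $a$ is autonomous.

*Proof of Theorem 2.2.* Translate so that $x_0=0$.

**The drifts.** Put $L=(r+1)(r+2)+1$, and define the nodes

$$
\tau_{l,j}=\frac{l(r+2)+j+1}{L}\in(0,1),\qquad 0\le l\le r,\quad 0\le j\le r+1 .
$$

For $\mathbf j=(j_0,\dots,j_r)\in\{0,\dots,r+1\}^{r+1}$, write $\tau_l=\tau_{l,j_l}$ and $|\mathbf j|=\sum_lj_l$. Then $\tau_0<\dots<\tau_r$ and $0\le|\mathbf j|\le N$. Define positive numbers $p_k(\mathbf j)$, which sum to one, by

$$
\sum_{k=0}^{r+1}p_k(\mathbf j)z^k=\prod_{l=0}^r\big(1+\tau_l(z-1)\big).
$$

Let $a_{\mathbf j}$ be the drift obtained from (B.1) with these coefficients and with $\theta_k=\theta_0+kLv$. Then $a_{\mathbf j}(0,0)=\theta_0+Lv\sum_l\tau_l$. We can therefore choose $\theta_0$ so that

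$$
a_{\mathbf j}(0,0)=c+|\mathbf j|\,v\qquad\text{for every }\mathbf j.
$$

**A determinant identity.** Define the weights

$$
w(\mathbf j)=\prod_{l<l'}(\tau_{l'}-\tau_l)\ \prod_{l=0}^r(-1)^{j_l}\binom{r+1}{j_l}.
$$

The sign of $w(\mathbf j)$ is $(-1)^{|\mathbf j|}$. The finite difference

$$
D_lF=\sum_{j=0}^{r+1}(-1)^j\binom{r+1}jF(\tau_{l,j})
$$

annihilates polynomials of degree at most $r$. The first product in $w$ is the Vandermonde determinant $\det(\tau_l^k)_{l,k=0}^r$. Multilinearity in its rows gives, for any function $R$ on the nodes,

$$
\sum_{\mathbf j}w(\mathbf j)\prod_{l=0}^rR(\tau_l)=\det\Big(D_l\big[\tau^kR(\tau)\big]\Big)_{l,k=0}^r. \tag{B.3}
$$

For $y_i\in\mathbb R$ and $z_i>0$, take $R=P/Q$, where

$$
P(\tau)=\prod_{i=1}^r\big(1+\tau(y_i-1)\big),\qquad Q(\tau)=\prod_{i=1}^r\big(1+\tau(z_i-1)\big)=\sum_{k=0}^rq_k\tau^k .
$$

The polynomial $Q$ is positive on $[0,1]$. For every $l$,

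$$
\sum_{k=0}^rq_kD_l[\tau^kR]=D_lP=0 .
$$

So the nonzero vector $(q_k)$ lies in the kernel of the matrix in (B.3), and the determinant vanishes. Comparing coefficients of $y_1^{k_1}\cdots y_r^{k_r}$ yields

$$
\sum_{\mathbf j}w(\mathbf j)\prod_{i=1}^r\frac{p_{k_i}(\mathbf j)}{\prod_l(1+\tau_l(z_i-1))}=0\qquad\text{for all }k_1,\dots,k_r. \tag{B.4}
$$

Taking $y_i=z_i$ also gives $\sum_{\mathbf j}w(\mathbf j)=0$.

**Equality of the path laws.** Put $z_i=e^{Lv\cdot x_i}$. By (B.2), the joint density of the $r$ paths with drift $a_{\mathbf j}$ is

$$
\sum_{k_1,\dots,k_r}\ \prod_{i=1}^r\frac{p_{k_i}(\mathbf j)}{\prod_l(1+\tau_l(z_i-1))}\,\exp\Big(\theta_{k_i}\cdot X^i_T-\tfrac12T|\theta_{k_i}|^2-\theta_0\cdot x_i\Big).
$$

The exponentials do not depend on $\mathbf j$. By (B.4), the $w$-weighted sum of these densities is zero.

Let $a^+$ equal $a_{\mathbf j}$ with probability proportional to $|w(\mathbf j)|$ over even $|\mathbf j|$. Define $a^-$ in the same way over odd $|\mathbf j|$. The two normalizing constants agree because $\sum w=0$. This proves statement 1.

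**The laws of the drifts.** For $0\le m\le N$, put $w_m=\sum_{|\mathbf j|=m}w(\mathbf j)$. Statement 1 and Theorem 2.1 give

$$
\sum_{m=0}^Nw_m\,m^k=0\qquad(0\le k<N).
$$

This Vandermonde system has a one-dimensional solution space, spanned by $\big((-1)^m\binom Nm\big)_m$. Since $w_0>0$, statement 2 follows. ∎

*Proof of Corollary 2.3.* Equal path laws imply zero loss, and the counterexamples below have equal path laws. Both versions of each statement are therefore proved together.

(1) Theorem 2.1 gives sufficiency. Conversely, if $g$ is determined, Theorem 2.2 gives

$$
\sum_{m=0}^N(-1)^m\binom Nm\,g(c+mv)=0\qquad\text{for all }c,v .
$$

Every mollification $\tilde g$ of $g$ satisfies the same identity. Replace $v$ by $sv$, divide by $s^N$ and let $s\to0$. This gives $(v\cdot\nabla)^N\tilde g=0$ for all $v$, so $\tilde g$ is a polynomial of degree less than $N$. These polynomials form a finite-dimensional space, so the limit $g$ belongs to it.

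(2) For the lower bound, take $c=-\eta$ and $v=2\eta/N$ in Theorem 2.2. The two supports are then at distance $2/N$.

For the upper bound, use Favard's theorem [15, Chapter 7] after the substitution $y=\cos\vartheta$. It says that a $1$-Lipschitz function on $[-1,1]$ is uniformly within $\pi/(2N)$ of a polynomial of degree less than $N$. Theorem 2.1 and Kantorovich duality give $W_1\le\pi/N$.

(3) Let $y_1,\dots,y_k$ be the values, and suppose $2k<N$. Theorem 2.1 applied to $\prod_j|y-y_j|^2$ shows that $\hat a(x_0,0)$ is supported on these points. Applied to $\prod_{j\ne i}|y-y_j|^2$, it identifies the mass at $y_i$.

If $2k\ge N$, use Theorem 2.2, in which $a^-(x_0,0)$ takes $\lceil N/2\rceil\le k$ values. ∎

## Appendix C. Proof of Theorem 2.4

Translate so that $x_0=0$.

### C.1. One trajectory per realization

We find a differential operator in the parameters that annihilates the path densities. Such operators are studied as a general source of non-identifiability for infinite mixtures by Le et al. [16].

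Take orthonormal vectors $e,f$, a vector $c$ orthogonal to both, and $\kappa>0$. Put

$$
\zeta(x)=\big(1,\ \tanh(\kappa e\cdot x),\ \tanh(\kappa f\cdot x),\ \tanh(\kappa e\cdot x)\tanh(\kappa f\cdot x)\big).
$$

For $\beta$ in the open cone $\Gamma=\{\beta\in\mathbb R^4:\beta_0>|\beta_1|+|\beta_2|+|\beta_3|\}$, define

$$
\psi_\beta(x)=e^{c\cdot x}\cosh(\kappa e\cdot x)\cosh(\kappa f\cdot x)\ \beta\cdot\zeta(x).
$$

This is a positive combination of four exponentials. Their frequencies $c\pm\kappa e\pm\kappa f$ have equal length. By (B.1)–(B.2), the drifts $a_\beta=\nabla\log\psi_\beta$ are autonomous and lie in a common $\mathcal A_K$. Their path densities equal a factor independent of $\beta$ times

$$
\frac{\beta\cdot\zeta(X_T)}{\beta\cdot\zeta(x)} . \tag{C.1}
$$

Let $\Box=\partial_{\beta_0}\partial_{\beta_3}-\partial_{\beta_1}\partial_{\beta_2}$. Since $\zeta_0\zeta_3=\zeta_1\zeta_2$, this operator annihilates every smooth function of $\beta\cdot\zeta(x)$. By the product rule, $\Box$ maps (C.1) to a multiple of $(\beta\cdot\zeta(x))^{-2}$, with a factor independent of $\beta$. Hence $\Box^2$ annihilates (C.1).

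For $\varphi\in C_c^\infty(\Gamma)$, the signed measure $(\Box^2\varphi)\,d\beta$ has total mass zero. Integration by parts shows that it annihilates all the path densities. When it is nonzero, its normalized positive and negative parts define two autonomous random drifts with the same path law from every starting point.

Suppose that a continuous $g$ has equal expectations for all these pairs. Since $a_\beta(0)=c+\kappa(\beta_1e+\beta_2f)/\beta_0$, we get

$$
\int g\Big(c+\kappa\frac{\beta_1e+\beta_2f}{\beta_0}\Big)\,\Box^2\varphi(\beta)\,d\beta=0 .
$$

The first factor does not depend on $\beta_3$, so only the term $\partial_{\beta_1}^2\partial_{\beta_2}^2\varphi$ contributes. Take $\varphi$ of product form and concentrate it at $\beta_0=1$, $\beta_3=0$. Since $c$ and $\kappa$ are arbitrary, we conclude that

$$
\partial_e^2\partial_f^2g=0\quad\text{in distributions on }\mathbb R^n,\text{ for all orthonormal }e,f. \tag{C.2}
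$$

For $g(y)=y_1^4$, $e=(1,1,0,\dots)/\sqrt2$ and $f=(1,-1,0,\dots)/\sqrt2$, the left side equals $6$. So one of these pairs has different fourth moments.

Now let $n\ge3$, and let $g$ be determined. Apply (C.2) both to $e,f$ and to $(e\pm f)/\sqrt2$. This gives $\partial_e^4g+\partial_f^4g=0$. Using this relation for the three pairs in an orthonormal triple gives $\partial_e^4g=0$ for every $e$. Thus $g$ is a polynomial of degree at most three. The converse is Theorem 2.1. ∎

### C.2. Failure of Hölder stability for every $r$

**The obstruction.** Define polynomials $h_k(p)$ by $\sum_kh_ks^k=\exp\big(\sum_kp_ks^k/k\big)$, and put

$$
s_\square(p_1,\dots,p_N)=\det\big(h_{r+1+i-j}\big)_{i,j=0}^r .
$$

By the Jacobi–Trudi formula, this is the Schur function of the square of side $r+1$. It is homogeneous of degree $N$ when $p_k$ has weight $k$. Its coefficient of $p_1^N$ is $f^\square/N!$, where $f^\square>0$ counts the standard tableaux of the square [9].

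We need the following case of the hook theorem [10]: for complex $Z_i$ and $z_i$,

$$
s_\square(p)=0\qquad\text{when}\quad p_k=\sum_{i=1}^r(Z_i^k-z_i^k). \tag{C.3}
$$

Indeed, in this case $\sum_kh_ks^k=\prod_i(1-z_is)/\prod_i(1-Z_is)$. Write the denominator as $\sum_{j=0}^rq_js^j$. Then $\sum_jq_jh_{k-j}=0$ for $k\ge r+1$, so the nonzero vector $(q_j)$ lies in the kernel of the matrix.

**The drifts.** Let $z(x)$ be the complex number whose real and imaginary parts are the first two coordinates of $x$. For $\beta\in\mathbb C^N$, define the harmonic function

$$
U_\beta(x)=2\operatorname{Re}\sum_{k=1}^N\beta_k\,z(x)^k .
$$

Let $0<\rho\le e^{-1}$ and $R=\log(1/\rho)$. Fix a smooth compactly supported $\chi$ equal to one on the unit ball. For $\beta$ in the unit polydisc, set

$$
a_\beta(x)=\chi(x/R)\,\nabla U_{\rho\cdot\beta}(x),\qquad \rho\cdot\beta=(\rho^k\beta_k)_{k\le N}.
$$

The derivatives of order $j$ are bounded by $C_j\rho R^N$, which is bounded in $\rho$. So all these drifts lie in one class $\mathcal A_K$.

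For real smooth functions $F$ of $\beta$, define

$$
\Lambda F=\operatorname{Re}\big[s_\square(\partial_{\beta_1},\dots,\partial_{\beta_N})F\big](0),
$$

where the $\partial_{\beta_k}$ are Wirtinger derivatives. Fix $M>N$. Point evaluations in the polydisc span the dual of the space of real polynomials of degree at most $M$. Hence there is a finitely supported signed measure $w$ on the polydisc, independent of $\rho$, with $\int F\,dw=\Lambda F$ on that space.

Since $\Lambda1=0$ and $\Lambda\ne0$, we can write $w=A(w^+-w^-)$, with probability measures $w^\pm$ and $A>0$. Let $a^\pm=a_\beta$ with $\beta\sim w^\pm$.

The first component of $a_\beta(0)$ is $\rho(\beta_1+\bar\beta_1)$, and $\Lambda(\beta_1+\bar\beta_1)^N=f^\square$. The $N$th moments therefore differ by $(f^\square/A)\rho^N$.

**The path laws.** Let $E$ be the event that all $r$ paths stay in the ball of radius $R$. The drifts and starting points are uniformly bounded. Under either model, the complement of $E$ thus has probability at most $Ce^{-cR^2}=O(\rho^M)$.

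On $E$, Girsanov's theorem and the harmonicity of $U_\beta$ show that the path density for $a_\beta$ is $\mathcal Z(\rho\cdot\beta)$, where

$$
\begin{aligned}
\mathcal Z(\beta)&=\exp\sum_{i=1}^r\Big(U_\beta(X^i_T)-U_\beta(x_i)-\frac12\int_0^T|\nabla U_\beta(X^i_t)|^2\,dt\Big)\\
&=\exp\big(\beta\cdot p+\bar\beta\cdot\bar p-Q(\beta,\bar\beta)\big).
\end{aligned}
$$

Here $p_k=\sum_i\big(z(X^i_T)^k-z(x_i)^k\big)$. The form $Q$ is Hermitian, because $|\nabla U_\beta|^2=4\big|\sum_kk\beta_kz^{k-1}\big|^2$. On $E$ we have $|p|+\|Q\|\le CR^{2N}$.

Every term of $Q$ contains a factor $\bar\beta_k$. So $\partial_\beta^\alpha\mathcal Z(0)=p^\alpha$ for every multi-index $\alpha$. By homogeneity and (C.3),

$$
\Lambda\big[\mathcal Z(\rho\cdot\beta)\big]=\rho^N\operatorname{Re}s_\square(p)=0 .
$$

For small $\rho$, the function $\beta\mapsto\mathcal Z(\rho\cdot\beta)$ differs on the polydisc from its Taylor polynomial of degree $M$ by at most

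$$
C(\rho R^{2N})^{M+1}=O(\rho^M).
$$

The functional $\Lambda$ has order $N<M$, so it also annihilates this Taylor polynomial. Consequently $\big|\int\mathcal Z(\rho\cdot\beta)\,dw\big|\le C\rho^M$ on $E$. Together with the bound for the complement of $E$, this proves the total variation estimate.

**The loss.** We use a gluing argument as in [17]. Let $\mu,\hat\mu$ have bounded fourth moments, and let $(Y,Y')$ be the optimal entropic self-coupling of $\mu$. Given $Y'$, and conditionally independently of $Y$, draw $\hat Y$ from a maximal coupling of $\mu$ and $\hat\mu$.

By data processing, the mutual information of $(Y,\hat Y)$ is at most that of $(Y,Y')$. Hence

$$
\mathrm{OT}_\varepsilon(\mu,\hat\mu)-\mathrm{OT}_\varepsilon(\mu,\mu)\le\mathbb E\big[|Y-\hat Y|^2\,\mathbf 1_{\hat Y\ne Y'}\big]\le C\|\mu-\hat\mu\|_{\mathrm{TV}}^{1/2}.
$$

Exchanging $\mu$ and $\hat\mu$ and averaging gives the same bound for $S_\varepsilon$. Thus $\mathcal L_{\varepsilon,0}(a^+,a^-)\le C\rho^{M/2}$.

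If (2.3) held for $g(y)=y_1^N$ with some $\gamma>0$, we would have $c_M\rho^N\le C\rho^{\gamma M/4}$ as $\rho\to0$. This is false for $M>4N/\gamma$. ∎

## References

1. M. Xia and Q. Shen. A local Sinkhorn framework for conditional distribution reconstruction of multidimensional random fields. arXiv:2608.11613, 2026.
2. M. Xia, Q. Shen, P. Maini, E. Gaffney and A. Mogilner. A new local time-decoupled squared Wasserstein-2 method for training stochastic neural networks to reconstruct uncertain parameters in dynamical systems. arXiv:2503.05068, 2025.
3. H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger. Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.* 34, 2024.
4. On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814, 2026.
5. F. Comte, V. Genon-Catalot and A. Samson. Nonparametric estimation for stochastic differential equations with random effects. *Stochastic Process. Appl.* 123, 2013.
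6. C. I. Cârstea. A note on several inverse problems with generally random coefficients. arXiv:2605.20004, 2026.
7. K. Tian, W. Kong and G. Valiant. Learning populations of parameters. *NeurIPS*, 2017.
8. R. Vandermeulen and C. Scott. An operator theoretic approach to nonparametric mixture models. *Ann. Statist.* 47, 2019.
9. I. G. Macdonald. *Symmetric Functions and Hall Polynomials*, 2nd ed. Oxford University Press, 1995.
10. A. Berele and A. Regev. Hook Young diagrams with applications to combinatorics and to representations of Lie superalgebras. *Adv. Math.* 64, 1987.
11. A. Borodin, G. Olshanski and E. Strahov. Giambelli compatible point processes. *Adv. Appl. Math.* 37, 2006.
12. J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé and G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. *AISTATS*, 2019.
13. M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, Columbia University, 2022.
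14. L. C. G. Rogers and J. W. Pitman. Markov functions. *Ann. Probab.* 9, 1981.
15. R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.
16. D. Le, N. Bariletto, A. Rinaldo and N. Ho. Partial differential equation barriers to identifiability in infinite mixture models. arXiv:2608.08597, 2026.
17. S. Eckstein and M. Nutz. Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm. *SIAM J. Math. Anal.* 54, 2022.
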